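# PCA Pretraining as an Effective Ridge Penalty: Exact Asymptotics of Linear Probing for General Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen representation is useful to the extent that its geometry suits the data on which it is later probed. A tractable model of this interaction runs principal component analysis (PCA) on unlabelled data and least squares on an independent labelled sample. Njaradi et al. computed its high-dimensional errors when both covariances are rank-one perturbations of the identity, and left richer covariances open. We obtain exact estimation, generalisation and training errors for arbitrary well-conditioned covariances, which need not commute, and for sub-Gaussian pretraining data. Restricting to the leading sample components turns out to be equivalent to a generalised ridge penalty that is a function of the pretraining covariance. The penalty is determined by a monotone fixed-point equation with a unique solution, and iteration approaches it from both sides. We also find, in closed form, the labelled sample size below which slight compression improves on the full representation.

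## 1 Introduction

Pretraining selects features using one dataset, and probing fits them to another. When the dimension is comparable to both sample sizes, neither stage is consistent. The retained subspace is then a random distortion of the population principal subspace, and the downstream covariance correlates the retained features with the discarded ones.

Njaradi, Dominé, Swanson, Mondelli and Saxe [1] solved this model for rank-one spiked covariances. In that setting the correlation passes through a single direction, so a few overlaps determine the errors. For general covariances, one must invert the downstream covariance on a sample eigenspace of proportional dimension. The inverse involves arbitrarily long alternating products of this covariance with the PCA projector, and the two matrices are in general neither commuting nor asymptotically free.

Here, we compute that inverse. Our contributions are as follows:

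- We prove that PCA truncation is equivalent to a generalised ridge penalty, and characterise the penalty (Theorem 1).
- We deduce all three errors (Theorems 2–4), extending Theorems 1–3 of [1] from rank-one spikes to general pairs of covariances.
- We locate the transition at which the full representation stops being locally optimal (Corollary 1). It depends on the downstream spectrum through a term that the spiked model cannot detect.

## 2 Related work

**High-dimensional regression.** The risks of ridge and ridgeless regression are known for general covariance [2, 3], as is that of regression on population components [4, 5]. Green and Romanov [6] treat sample components under general covariance when one dataset serves both stages; see also [7]. The matrix inverted there is diagonal in the PCA basis, so two resolvents suffice. This simplification is lost with independent datasets.

**Pretraining and transfer learning.** The closest work is [1], whose model and conditional Gaussian decomposition we use. Patel et al. [8] study online fine-tuning after PCA for a covariance with two distinct eigenvalues. They meet a hierarchy of projector products and truncate it approximately.

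**Random subspaces.** Restriction to a rotationally invariant subspace acts as a scalar ridge penalty [9, 10]. Theorem 1 contains this case as $\Sigma_u=I$.

**Random matrix tools.** Overlaps between sample and population eigenvectors are given in [11], and short resolvent chains in [12]. Our comparison model is a concrete free deterministic equivalent [13]. Operator-valued subordination [14] suggests the form of the penalty, although we do not use that theory. Our equation comes from shorted operators [15].

## 3 Setup

Learning has two stages.

1. **Pretraining.** We observe $X_u\in\mathbb R^{n_u\times p}$, whose i.i.d. rows have covariance $\Sigma_u$. The top $m$ eigenvectors of $S_u=X_u^\top X_u/n_u$ form $U_m$, and $P=U_mU_m^\top$. If $m$ exceeds the rank of $S_u$, a uniformly random subspace of its kernel is added.
2. **Probing.** We observe $X_l\in\mathbb R^{n_l\times p}$ with i.i.d. $\mathcal N(0,\Sigma_l)$ rows, and $y=X_lw^\star+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I)$. The estimator is $\hat w=(X_lP)^\dagger y$.

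The errors are
$$E^{\rm est}=\mathbb E_\xi\|\hat w-w^\star\|^2,\quad E^{\rm gen}=\sigma^2+\mathbb E_\xi\|\Sigma_l^{1/2}(\hat w-w^\star)\|^2,\quad E^{\rm train}=\tfrac1{n_l}\mathbb E_\xi\|y-X_l\hat w\|^2 .$$
We let $p/n_u\to\gamma_u$, $p/n_l\to\gamma_l$ and $m/p\to\alpha$, with $\gamma_{\rm eff}=\alpha\gamma_l\ne1$. The covariances are arbitrary, with spectra in a fixed interval $[1/M,M]$. Assumptions 1–3 in Appendix A.1 record these conditions and hold throughout.

We write $X\simeq X'$ if $\operatorname{Tr}[H(X-X')]\to0$ a.s. for every deterministic sequence $H$ of bounded trace norm. Matrix entries refer to an eigenbasis of $\Sigma_u$, whose eigenvalues are $\tau_1,\dots,\tau_p$.

We also need a threshold $t$ that separates retained from discarded eigenvalues unambiguously (Assumption 4). Some such condition is necessary: with two equal strong spikes and $m=1$, the retained direction stays random in the limit. Together with case (b) of Theorem 1, which needs no threshold, the condition covers every $m$ in the model of [1]. It also covers almost every $\alpha$ whenever the spectral distribution of $\Sigma_u$ converges (Lemma 5).

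## 4 Theoretical analysis of two-stage learning

We first describe the pretrained subspace, then give the errors, and finally turn to the representation size. Proofs are in Appendices A and B.

### 4.1 Asymptotic expressions

The central object is the restricted inverse
$$R[A]=U_m(U_m^\top AU_m)^{-1}U_m^\top,\qquad A\succ0 .$$

For $z\in\mathbb C^+$, let $s(z)$ be the unique solution in $\mathbb C^+$ of the Marchenko–Pastur equation [16]
$$-\frac1s=z-\frac1{n_u}\sum_j\frac{\tau_j}{1+\tau_js}.\tag{1}$$
Define measures $\mu_j$ and $\nu$ on $[0,\infty)$ by
$$\int\frac{\mu_j(d\lambda)}{\lambda-z}=g_j(z):=\frac{-1}{z(1+\tau_js(z))},\qquad\int\frac{\nu(d\lambda)}{\lambda-z}=1+zs(z).$$
The probability measure $\mu_j$ describes how the $j$th population eigenvector spreads over the sample spectrum [11]. Write $\mu(f)=\int f\,d\mu$, and for polynomials $f$ put
$$D_\mu f(\lambda)=\int\frac{f(x)-f(\lambda)}{x-\lambda}\,\mu(dx),\qquad V_j=\sqrt{\tau_j}\,D_{\mu_j},\qquad W=I+D_\nu .$$
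By Lemma 1, these extend to bounded maps $V_j:L^2(\mu_j)\to L^2(\nu)$ and $W:L^2(\nu)\to L^2(\sum_j\tau_j\mu_j)$.

Call an operator *admissible* if it is bounded, positive and boundedly invertible. For admissible $a$ on $L^2(\nu)$, write $a[f]=\langle f,af\rangle$ and define
$$\psi_j=\min\big\{a[V_jh]:\ h\in L^2(\mu_j),\ h=0\text{ on }[0,t],\ \mu_j(h)=1\big\},\qquad\Psi(a)=\operatorname{diag}(\psi_j),\tag{2}$$
$$b_j=\frac1{[(A+\Psi(a))^{-1}]_{jj}}-\psi_j,\tag{3}$$
$$\mathcal T(a)[f]=\min\ \frac1{n_u}\sum_j\tau_j\Big(b_j\,\mu_j(f_j)^2+a[V_jf_j]\Big).\tag{4}$$
The last minimum is over $f_j=Wf+h_j$, where $h_j\in L^2(\mu_j)$ vanishes on $[0,t]$ and the signed measure $\sum_j\tau_jh_j\mu_j$ is zero. Since $\psi_j$ depends on $j$ only through $\tau_j$, the matrix $\Psi(a)$ is a function of $\Sigma_u$.

**Theorem 1 (Effective penalty).** *Let $A$ be deterministic and symmetric, with spectrum in a fixed compact subset of $(0,\infty)$. In both cases below,*
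$$R[A]\simeq(A+\Psi)^{-1}.\tag{5}$$

*(a) Suppose Assumption 4 holds and $\nu(t,\infty)>0$. Then $\mathcal T(a)=a$ has exactly one admissible solution, and $\Psi=\Psi(a)$. This solution is multiplication by a function with values in $[\lambda_{\min}(A),\lambda_{\max}(A)]$. As $\ell\to\infty$, the matrices $\Psi(\mathcal T^\ell(cI))$ increase to $\Psi$ for $c=\lambda_{\min}(A)$ and decrease to $\Psi$ for $c=\lambda_{\max}(A)$.*

*(b) Suppose $\gamma_u>1$ and $n_u\le m<p$. Then $\Psi=(c_1\Sigma_u+c_2I)^{-1}$, where $(c_1,c_2)$ is the unique nonnegative solution of*
$$c_1\operatorname{Tr}(\Sigma_u\bar Q)=n_u,\qquad c_2\operatorname{Tr}\bar Q=m-n_u,\qquad\bar Q=(A^{-1}+c_1\Sigma_u+c_2I)^{-1}.\tag{6}$$

There are two degenerate cases. If $\nu(t,\infty)=0$ in (a), then (5) holds with its right side read as zero. If $m=p$ in (b), it holds with $\Psi=0$.

For $\kappa\ge0$, let $\Psi_\kappa$ be the penalty for $A=\Sigma_l+\kappa I$, and set
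$$N(\kappa)=(\Sigma_l+\kappa I+\Psi_\kappa)^{-1},\qquad d(\kappa)=\tfrac1{n_l}\operatorname{Tr}[\Sigma_lN(\kappa)],$$
$$L(\kappa)=\sigma^2+w^{\star\top}\big(\Sigma_l-\Sigma_lN(\kappa)\Sigma_l\big)w^\star .$$
These functions are smooth, and primes denote total derivatives in $\kappa$. Let $\kappa_*=0$ if $\gamma_{\rm eff}<1$. Otherwise let $\kappa_*$ be the unique root of $d(\kappa)=1$.

**Theorem 2 (Asymptotic estimation error).** *In either case of Theorem 1, $E^{\rm est}-\bar E^{\rm est}\to0$ a.s., where*
$$\bar E^{\rm est}=\|w^\star\|^2-2w^{\star\top}N(\kappa_*)\Sigma_lw^\star+\begin{cases}L'(0)-\dfrac{d'(0)L(0)}{1-\gamma_{\rm eff}},&\gamma_{\rm eff}<1,\\[8pt]L(\kappa_*)/\kappa_*,&\gamma_{\rm eff}>1.\end{cases}$$

The vector $N(\kappa_*)\Sigma_lw^\star$ minimises the population risk plus the penalty $w^\top(\kappa_*I+\Psi_{\kappa_*})w$. The scalar part of this penalty comes from interpolating the labels, and the matrix part from pretraining.

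**Theorem 3 (Asymptotic generalisation error).** *In the same setting, $E^{\rm gen}-\bar E^{\rm gen}\to0$ a.s., where*
$$\bar E^{\rm gen}=\begin{cases}\dfrac{L(0)}{1-\gamma_{\rm eff}},&\gamma_{\rm eff}<1,\\[10pt]\dfrac{L(\kappa_*)-\kappa_*L'(\kappa_*)}{-\kappa_*d'(\kappa_*)},&\gamma_{\rm eff}>1.\end{cases}$$

Here $L(0)$ is the error of the best linear predictor on the pretrained features. It is increasing in $\Psi_0$. For $\gamma_{\rm eff}<1$, every step of the two iterations in Theorem 1(a) therefore brackets $\bar E^{\rm gen}$.

**Theorem 4 (Asymptotic training error).** *In the same setting, $E^{\rm train}-L(0)\max(0,1-\gamma_{\rm eff})\to0$ a.s.*

### 4.2 Optimal representation size

The equation can be solved to first order near $\alpha=1$. For $\gamma_u\ne1$, define $x$ and $\Theta$ as follows.

- If $\gamma_u>1$, let $x>0$ solve $\operatorname{Tr}[\Sigma_u(\Sigma_u+x)^{-1}]=n_u$, and put $\Theta=(\Sigma_u+x)^{-1}$.
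- If $\gamma_u<1$, let $x\in(0,\min_j\tau_j)$ solve $\operatorname{Tr}[\Sigma_u^2(\Sigma_u-x)^{-2}]=n_u$, and put $\Theta=\Sigma_u(\Sigma_u-x)^{-2}$.

**Corollary 1 (Phase transition for $\gamma_l<1$).** *Let $\gamma_l<1$ and $\gamma_u\ne1$. If $\gamma_u<1$, assume that the lower spectral edge is regular, meaning $\liminf_p(\min_j\tau_j-x)>0$. Put*
$$\Delta=\frac{w^{\star\top}\Theta w^\star}{p^{-1}\operatorname{Tr}(\Sigma_l^{-1}\Theta)} .$$
*Then, as $\alpha\uparrow1$, uniformly in large $p$,*
$$\bar E^{\rm gen}(\alpha)=\frac{\sigma^2}{1-\gamma_l}+(1-\alpha)\frac{(1-\gamma_l)\Delta-\gamma_l\sigma^2}{(1-\gamma_l)^2}+o(1-\alpha).$$
*Hence slight compression helps if $\gamma_l>\Delta/(\sigma^2+\Delta)$ and hurts if $\gamma_l<\Delta/(\sigma^2+\Delta)$.*

For spiked covariances this gives the boundary in Corollary 2 of [1], which does not involve $\Sigma_l$. In general, $\Sigma_l$ enters through a weighted harmonic mean of its eigenvalues. A positive fraction of low-variance downstream directions therefore favours compression.

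## 5 Validation in solvable cases

Put $\pi_j=\mu_j(t,\infty)$. The following statements are proved in Appendix C.

**Spiked downstream covariance.** If $\Sigma_l-I$ has bounded rank and $\Sigma_u$ is arbitrary, then (5) holds for $A=\Sigma_l+\kappa I$ with the explicit penalty $(1+\kappa)\operatorname{diag}((1-\pi_j)/\pi_j)$. The covariances of [1] belong to this case.

**Isotropic pretraining.** Let $\Sigma_u=I$ and $\pi_j=\alpha\in(0,1)$. Then $\Psi=\psi I$ with $\operatorname{Tr}[A(A+\psi)^{-1}]=\alpha p$, which agrees with [9].

**Weak anisotropy.** For $A=I+\varepsilon B$,
$$a(\lambda)=1+\varepsilon\,\frac{d\sum_jB_{jj}\mu_j}{d\sum_j\mu_j}(\lambda)+O(\varepsilon^2).$$
For $B=\Sigma_u$, the coefficient of $\varepsilon$ is the shrinkage function of [11]. Thus $a$ is in general not constant.

## 6 Discussion

A single penalty matrix summarises the effect of PCA pretraining on all three errors. Its eigenvectors are those of the pretraining covariance, but its eigenvalues also depend on the downstream covariance.

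Several limitations remain. The spectra must be bounded above and below, which excludes untruncated power laws, and the labelled inputs are Gaussian. We give no convergence rate. In general the fixed point is a function, so the globally optimal $\alpha$ must be found numerically.

## References

1. V. Njaradi, C. Dominé, R. Swanson, M. Mondelli, A. Saxe. Optimal representation size: high-dimensional analysis of pretraining and linear probing. arXiv:2605.20105, 2026.
2. E. Dobriban, S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.*, 2018.
3. T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.
4. J. Xu, D. Hsu. On the number of variables to use in principal component regression. *NeurIPS*, 2019.
5. D. Wu, J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.
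6. A. Green, E. Romanov. The high-dimensional asymptotics of principal component regression. *Ann. Statist.*, 2025.
7. P. Zhao. De-floored principal component regression. arXiv:2607.16638, 2026.
8. N. Patel, J. H. Lee, B. Confavreux, A. Saxe. An analytical model of compute-limited multistage training pipelines. arXiv:2611.13276, 2026.
9. D. LeJeune, P. Patil, H. Javadi, R. Baraniuk, R. Tibshirani. Asymptotics of the sketched pseudoinverse. arXiv:2211.03751.
10. F. Bach. High-dimensional analysis of double descent for linear regression with random projections. *SIAM J. Math. Data Sci.*, 2024.
11. O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 2011.
12. Z. Lin, G. Pan. Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.
13. R. Speicher, C. Vargas, T. Mai. Free deterministic equivalents, rectangular random matrix models, and operator-valued free probability theory. arXiv:1110.1237.
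14. S. Belinschi, T. Mai, R. Speicher. Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. *J. Reine Angew. Math.*, 2017.
15. W. Anderson, G. Trapp. Shorted operators II. *SIAM J. Appl. Math.*, 1975.
16. Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
17. J. Silverstein, S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
18. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
19. M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 2009.

# Appendix

## A Assumptions and proofs

### A.1 Assumptions

**Assumption 1 (Regime).** We have $1\le m\le p$, $\gamma_u,\gamma_l\in(0,\infty)$, $\alpha\in[0,1]$ and $\alpha\gamma_l\ne1$.

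**Assumption 2 (Covariances and task).** $\Sigma_u$, $\Sigma_l$ and $w^\star$ are deterministic. Both spectra lie in $[1/M,M]$, $\|w^\star\|\le M$, and $\sigma$ is fixed.

**Assumption 3 (Data).** $X_u=Z\Sigma_u^{1/2}$, where $Z$ has i.i.d. entries from a fixed sub-Gaussian law with mean zero and variance one. The variables $Z$, $X_l$, $\xi$ and the randomness completing $U_m$ are independent.

**Assumption 4 (Unambiguous cut).** There is a bounded deterministic sequence $t=t_p\ge0$ with the following two properties, where $I_\varepsilon=[t-\varepsilon,t+\varepsilon]$ and $\lambda_{p+1}=0$.

- For each $\varepsilon>0$, a.s. for large $p$, $\lambda_{m+1}(S_u)\le t+\varepsilon$ and $\lambda_m(S_u)\ge t-\varepsilon$.
- $\lim_{\varepsilon\to0}\limsup_p\max_j\mu_j(I_\varepsilon)=0$.

We abbreviate $\Sigma=\Sigma_u$, $S=S_u$ and $n=n_u$. Constants $c,C$ do not depend on $p$.

### A.2 Main ideas of the proofs

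We replace $(S,A)$ by deterministic operators on a tree that have asymptotically the same mixed moments. On the tree, the restricted inverse solves a quadratic optimisation problem. Eliminating one level of variables produces (2)–(4). Monotonicity of this elimination gives uniqueness.

**The tree.** A *site* of depth $\ell\ge0$ is a sequence $(k_0,j_1,k_1,\dots,j_\ell,k_\ell)$ with entries in $\{1,\dots,p\}$. A *cell* consists of $p$ sites that differ only in their last entry. Let $\mathcal H$ be the $\ell^2$ space of sites, and let $J:\mathbb R^p\to\mathcal H$ embed the cell of depth zero.

The operator $\mathbf A$ acts as $A$ on every cell. For a site $\iota$ with last entry $k$, put
$$y_\iota=\sqrt{\tau_k}\,e_\iota+\sum_j\sqrt{\tau_j/n}\;e_{(\iota,j,j)},\qquad\mathbf S=\sum_\iota y_\iota y_\iota^* .$$
The map $e_\iota\mapsto y_\iota$ is a diagonal operator plus $(\operatorname{Tr}\Sigma/n)^{1/2}$ times an isometry, so $\|\mathbf S\|\le C$. Set
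$$\mathbf P=\mathbf 1_{(t,\infty)}(\mathbf S),\qquad\mathbf R=(\mathbf{PAP})^\dagger,\qquad\varphi(\mathbf X)=J^*\mathbf XJ .$$

The descendants of any site span a copy of $\mathcal B=\mathcal H^{\oplus p}$, on which $\mathbf A$ also acts cellwise. On $\mathcal B$, define
$$\zeta=\bigoplus_j\sqrt{\tau_j/n}\;e_j,\qquad\mathbf S'=\mathbf S^{\oplus p},\qquad\mathbf S_{\mathcal B}=\mathbf S'+\zeta\zeta^* .$$
Then
$$\mathcal H=\bigoplus_k(\mathbb Re_k\oplus\mathcal B),\qquad\mathbf S=\bigoplus_k\begin{pmatrix}\tau_k&\sqrt{\tau_k}\,\zeta^*\\\sqrt{\tau_k}\,\zeta&\mathbf S_{\mathcal B}\end{pmatrix}.\tag{7}$$
Let $\mathcal C$ be the cyclic subspace of $\zeta$ for $\mathbf S_{\mathcal B}$, which is also its cyclic subspace for $\mathbf S'$. The two operators agree on $\mathcal C^\perp$. Let $\mathcal D\subset\mathcal C^\perp$ be their common spectral subspace for $(t,\infty)$. Lemma 1 identifies $L^2(\nu)$ with $\mathcal C$ through $f\mapsto f(\mathbf S_{\mathcal B})\zeta$.

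**Duality.** Let $Q_m[B]=((I-P)B(I-P))^\dagger$. The matrices $A^{1/2}R[A]A^{1/2}$ and $A^{-1/2}Q_m[A^{-1}]A^{-1/2}$ are complementary orthogonal projectors. Hence
$$A-AR[A]A=Q_m[A^{-1}].\tag{8}$$
The same identity holds in any Hilbert space.

### A.3 Proof for the effective penalty

*Proof of Theorem 1.* Steps 1–4 prove (a), and Step 5 proves (b).

**Step 1: Eliminating one level.** For admissible $K$ on $\mathcal B$, define its shorted operator on $L^2(\nu)$ by
$$\operatorname{sh}(K)[f]=\min_{\delta\in\mathcal D}K[f(\mathbf S_{\mathcal B})\zeta+\delta].$$
This operation is monotone in $K$ and fixes multiples of the identity. Writing $\Pi$ for orthogonal projectors, the Schur complement formula gives
$$\operatorname{sh}(K)^{-1}=\Pi_{\mathcal C}(\Pi_{\mathcal C\oplus\mathcal D}K\Pi_{\mathcal C\oplus\mathcal D})^\dagger\big|_{\mathcal C}.\tag{9}$$
Let $K^+=A\oplus K^{\oplus p}$ on $\mathcal H=\mathbb R^p\oplus\mathcal B^{\oplus p}$, and let $K^{++}=(K^+)^{\oplus p}$ on $\mathcal B$. With $a=\operatorname{sh}(K)$, we claim that
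$$\varphi\big((\mathbf PK^+\mathbf P)^\dagger\big)=(A+\Psi(a))^{-1},\qquad\operatorname{sh}(K^{++})=\mathcal T(a).\tag{10}$$

By Lemma 1, the cyclic subspace of $e_k$ is $\mathbb Re_k\oplus\mathcal C$. Therefore $\operatorname{ran}\mathbf P$ consists of the vectors
$$\sum_k\big(h_k(\mathbf S)e_k+\delta_k\big),\tag{11}$$
where $h_k\in L^2(\mu_k)$ vanishes on $[0,t]$ and $\delta_k$ lies in the $k$th copy of $\mathcal D$. For arbitrary $f_k\in L^2(\mu_k)$, the same lemma gives
$$\min_{(\delta_k)}K^+\Big[\sum_k\big(f_k(\mathbf S)e_k+\delta_k\big)\Big]=u^\top Au+\sum_ka[V_kf_k],\qquad u_k=\mu_k(f_k).\tag{12}$$
The constraint set in (2) is nonempty by Lemma 1. Thus the minimum of $K^+[\theta]$ over $\theta\in\operatorname{ran}\mathbf P$ with $J^*\theta=u$ is $u^\top(A+\Psi(a))u$. Maximising $2\langle Jv,\theta\rangle-K^+[\theta]$ over $\operatorname{ran}\mathbf P$ proves the first identity in (10).

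For the second, note that $\mathcal D=(\operatorname{ran}\mathbf P)^{\oplus p}\cap\mathcal C^\perp$. Write $\delta=\bigoplus_j\sqrt{\tau_j/n}\,\theta^j$, where $\theta^j$ has the form (11) with functions $h_k^j$. For a polynomial $g$,
$$\langle g(\mathbf S')\zeta,\delta\rangle=\frac1n\sum_j\tau_j\int g\,h_j^j\,d\mu_j .$$
So $\delta\perp\mathcal C$ if and only if $\sum_j\tau_jh_j^j\mu_j=0$, and no other variable is constrained. By Lemma 1,
$$K^{++}[f(\mathbf S_{\mathcal B})\zeta+\delta]=\frac1n\sum_j\tau_jK^+\big[(Wf)(\mathbf S)e_j+\theta^j\big].$$
Fix $f_j=Wf+h_j^j$ and minimise the $j$th term over its other variables. By (12) and (2), the result is
$$a[V_jf_j]+\min_{u:\,u_j=\mu_j(f_j)}\Big(u^\top Au+\sum_{k\ne j}\psi_ku_k^2\Big)=a[V_jf_j]+b_j\,\mu_j(f_j)^2 .$$
This proves (10).

Every admissible $a$ equals $\operatorname{sh}(a\oplus I)$. Hence (10) also shows that $\mathcal T$ preserves admissibility and is monotone.

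**Step 2: Existence and uniqueness.** We have $\mathbf A^+=\mathbf A$ and $\mathbf A^{++}=\mathbf A$. Thus $a_*=\operatorname{sh}(\mathbf A)$ is a fixed point lying between $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$, and
$$\varphi(\mathbf R)=(A+\Psi(a_*))^{-1}.\tag{13}$$

For $c>0$, put $K_0=cI$ and $K_{\ell+1}=K_\ell^{++}$. Then $K_\ell$ acts as $A$ on the first $\ell$ levels of $\mathcal B$ and as $cI$ below them. So $K_\ell\to\mathbf A$ strongly, with uniform upper and lower bounds. Inversion is strongly continuous under such bounds. By (9) and (10),
$$\mathcal T^\ell(cI)\to a_*\ \text{ strongly},\qquad\Psi(\mathcal T^\ell(cI))\to\Psi(a_*).$$
The sequence $K_\ell$ increases for $c=\lambda_{\min}(A)$ and decreases for $c=\lambda_{\max}(A)$, which gives the monotone convergence.

Any admissible fixed point satisfies $cI\preceq a\preceq c'I$ for some $c,c'>0$. Then $\mathcal T^\ell(cI)\preceq a\preceq\mathcal T^\ell(c'I)$ for every $\ell$, so $a=a_*$.

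**Step 3: The solution is a function.** On vectors $q\zeta$, with $q$ a polynomial in $(\mathbf S_{\mathcal B},\mathbf A)$, set $\Lambda q\zeta=q\mathbf S_{\mathcal B}\zeta$. Lemma 2(ii) gives
$$\langle q'\zeta,q\mathbf S_{\mathcal B}\zeta\rangle=\langle q'\mathbf S_{\mathcal B}\zeta,q\zeta\rangle,$$
so $\Lambda$ is well defined and symmetric. For $r=2^k$, repeated use of Cauchy–Schwarz yields
$$\|\Lambda q\zeta\|\le\|q\zeta\|^{1-1/r}\|q\mathbf S_{\mathcal B}^r\zeta\|^{1/r}.$$
Letting $r\to\infty$ shows that $\|\Lambda\|\le\|\mathbf S_{\mathcal B}\|$.

Extend $\Lambda$ by continuity, and by zero on the orthogonal complement of its domain. It is self-adjoint, commutes with $\mathbf S_{\mathcal B}$ and $\mathbf A$, and acts on $\mathcal C$ as multiplication by $\lambda$. It therefore commutes with $\Pi_{\mathcal C}$ and $\Pi_{\mathcal D}$. By (9), $a_*$ commutes with multiplication by $\lambda$ on $L^2(\nu)$, so it is itself a multiplication operator.

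**Step 4: From the tree to the sample.** By (13), it remains to prove $R[A]\simeq\varphi(\mathbf R)$.

Fix a deterministic sequence of matrices $v$ with $p$ rows and $\|v\|_F\le1$. Let $T$ be a word in $(P,A)$, and let $\mathbf T$ be the same word on the tree. Call $T$ *approximable* if, for every $\eta>0$, there is a polynomial $q$ in $(S,A)$, with degree and coefficients bounded in $p$, such that
$$\limsup_p\|(T-q)v\|_F\le\eta\ \text{ a.s.},\qquad\limsup_p\|(\mathbf T-\mathbf q)Jv\|_F\le\eta .$$
The empty word is approximable, and so is $AT$ whenever $T$ is. We show the same for $PT$.

Let $q$ approximate $T$. Choose an interval $[0,C]$ that contains the spectrum of $\mathbf S$ and, a.s. eventually, that of $S$. For small $\varepsilon$, Weierstrass' theorem gives polynomials $r,h$ in $\lambda-t$ such that, on this interval,
$$|r-\mathbf 1_{(t,\infty)}|\le h\ \text{ off }I_\varepsilon,\qquad|r|+1\le h\ \text{ on }I_\varepsilon,\qquad h\le\varepsilon+4\cdot\mathbf 1_{I_{2\varepsilon}} .$$
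The projector $P$ commutes with $S$. By Assumption 4, it eventually agrees with $\mathbf 1_{(t,\infty)}(S)$ on eigenvalues outside $I_\varepsilon$. Hence Lemma 2(i) gives
$$\|(P-r(S))qv\|_F\le\|h(S)qv\|_F=\|h(\mathbf S)\mathbf qJv\|_F+o(1).$$
The last norm also bounds $\|(\mathbf P-r(\mathbf S))\mathbf qJv\|_F$. The columns of $\mathbf qJv$ are supported at depth at most $\deg q$. By Lemma 3, the upper limit of this norm therefore tends to zero with $\varepsilon$. Since $\|P\|,\|\mathbf P\|\le1$, the polynomial $r(S)q$ approximates $PT$ within $2\eta$ for small $\varepsilon$.

Thus every word is approximable. Any $H$ of trace norm at most one factors as $vu^\top$ with $\|u\|_F,\|v\|_F\le1$. Lemma 2(i) now gives $T\simeq\varphi(\mathbf T)$ for every word. Finally, for a constant $C\ge\|A\|$,
$$R[A]=\frac1C\sum_{k\ge0}\big(P(I-A/C)\big)^kP .$$
The same series represents $\mathbf R$, and both converge geometrically, uniformly in $p$. This proves (a). If $\nu(t,\infty)=0$, then $\mathbf PJ=0$ by Lemma 1, and this step gives $R[A]\simeq0$.

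**Step 5: Random completion.** For each $c_2\ge0$, the first equation in (6) determines $c_1$ continuously. Along this curve,
$$c_2\operatorname{Tr}\bar Q=p-n-\operatorname{Tr}(A^{-1}\bar Q)$$
runs from $0$ to $p-n$, so a solution exists.

Suppose $c,c'$ are distinct solutions, labelled so that $\vartheta=\max_ic_i'/c_i>1$. (Omit $i=2$ if $m=n$.) Then $\bar Q'\succ\bar Q/\vartheta$, which contradicts the equation for the maximising index. So the solution is unique.

The matrix $\bar Q$ has bounded condition number, and therefore
$$\operatorname{Tr}(A^{-1}\bar Q)=p-m,\qquad\|\bar Q\|\le C(p-m)/p .\tag{14}$$

Let $B$ be deterministic with spectrum bounded above and below. Then $Q_n[B]=B^{-1/2}(I-\Pi)B^{-1/2}$, where $\Pi$ projects onto the row space of $X_uB^{-1/2}$. Lemma 4(i) gives
$$Q_n[B]\simeq(B+c_B\Sigma)^{-1},\qquad c_B\operatorname{Tr}[\Sigma(B+c_B\Sigma)^{-1}]=n .\tag{15}$$

Suppose first that $1/\gamma_u<\alpha<1$. Condition on $X_u$, let $U_0$ be an orthonormal basis of $\ker S$, and put $B_0=U_0^\top A^{-1}U_0$. The discarded subspace is uniform in $\ker S$. Hence
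$$Q_m[A^{-1}]=U_0B_0^{-1/2}\Pi'B_0^{-1/2}U_0^\top,$$
where $\Pi'$ projects onto the span of $p-m$ independent $\mathcal N(0,B_0)$ vectors. By Lemma 4(i),
$$Q_m[A^{-1}]\simeq U_0(B_0+\hat c)^{-1}U_0^\top=Q_n[A^{-1}+\hat cI],\qquad\operatorname{Tr}[B_0(B_0+\hat c)^{-1}]=p-m .$$
Since $\bar Q\preceq I/c_2$, (14) shows that $c_2$ is bounded. By (15) and (14),
$$\operatorname{Tr}[B_0(B_0+c_2)^{-1}]=\operatorname{Tr}\big(A^{-1}Q_n[A^{-1}+c_2I]\big)=p-m+o(p).$$
The function $k\mapsto p^{-1}\operatorname{Tr}[B_0(B_0+k)^{-1}]$ has derivative bounded away from zero on compact sets. So $\hat c-c_2\to0$, and (15) gives $Q_m[A^{-1}]\simeq\bar Q$.

For the endpoints, couple the completions so that $Q_m$ decreases in $m$.

- If $\alpha=1$, compare with $m'=\lfloor(1-\varepsilon)p\rfloor$ and use (14).
- If $\alpha=1/\gamma_u$, compare with $n$ and $n+\lfloor\varepsilon p\rfloor$. On this range $c_2=O(\varepsilon)$. Since $B\mapsto c_B$ is monotone and homogeneous, $\bar Q$ varies by $O(\varepsilon)$.

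Letting $\varepsilon\to0$ gives $Q_m[A^{-1}]\simeq\bar Q$ in both cases. Identity (8) and Woodbury's formula now yield (5). ∎

### A.4 Proof for the estimation error

*Proof of Theorem 2.*

**Step 1: Regularity in $\kappa$.** Put $\bar m=\sum_j\mu_j(t,\infty)$ in case (a) and $\bar m=m$ in case (b). Then
$$\operatorname{Tr}[A(A+\Psi)^{-1}]=\bar m .\tag{16}$$
In case (b), this is (14). In case (a), $\mathbf P$ and $\mathbf R$ are bounded strong limits of polynomials in $(\mathbf S,\mathbf A)$. Lemma 2(ii) then gives
$$\operatorname{Tr}\varphi(\mathbf{AR})=\operatorname{Tr}\varphi(\mathbf{ARP})=\operatorname{Tr}\varphi(\mathbf{PAR})=\operatorname{Tr}\varphi(\mathbf P).$$
Since $\operatorname{Tr}(AR[A])=m$, (5) shows that $\bar m=m+o(p)$.

Let $R_\kappa=R[\Sigma_l+\kappa I]$. Both $R_\kappa$ and $N(\kappa)$ have the form $\int(\lambda+\kappa)^{-1}\Omega(d\lambda)$, where $\Omega$ is a positive matrix measure on $[1/M,M]$ with total mass $\preceq I$.

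For $R_\kappa$, and for $N$ in case (a), this follows from the spectral theorem and (13). In case (b), fix $p$, tensor both covariances with $I_r$, and multiply $n$ and $m$ by $r$. As $r\to\infty$, Theorem 1(b) exhibits $N(\kappa)$ as a pointwise limit of $p\times p$ blocks of restricted inverses. Such limits preserve the representation.

By (16), $d(\kappa)=n_l^{-1}\int\lambda(\lambda+\kappa)^{-1}\operatorname{Tr}\Omega(d\lambda)$. If $\gamma_{\rm eff}>1$, the root $\kappa_*$ therefore exists uniquely for large $p$ and stays in a compact subset of $(0,\infty)$. On such subsets, $d'\le-c$.

The representation also bounds the second derivatives of $R_\kappa$ and $N(\kappa)$. Theorem 1 thus gives $R_\kappa\simeq N(\kappa)$ and $\partial_\kappa R_\kappa\simeq N'(\kappa)$, locally uniformly in $\kappa\ge0$.

Define $\hat L,\hat d,\hat\kappa$ as $L,d,\kappa_*$, with $R_\kappa$ in place of $N(\kappa)$. Then $\hat\kappa-\kappa_*\to0$ a.s. It therefore suffices to prove Theorems 2–4 for the hatted quantities.

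**Step 2: Conditional Gaussian decomposition.** As in [1], condition on $U_m$ and set
$$G=X_lU_m,\qquad\Gamma=U_m^\top\Sigma_lU_m,\qquad h=U_m^\top\Sigma_lw^\star,\qquad\beta=\Gamma^{-1}h .$$
Then $y=G\beta+e+\xi$, where $e\sim\mathcal N(0,(\hat L(0)-\sigma^2)I)$ is independent of $G$. Moreover,
$$\hat L(\kappa)=\sigma^2+w^{\star\top}\Sigma_lw^\star-h^\top(\Gamma+\kappa)^{-1}h,\qquad\hat d(\kappa)=\tfrac1{n_l}\operatorname{Tr}[\Gamma(\Gamma+\kappa)^{-1}].\tag{17}$$
With $\Pi=G^\dagger G$, the estimator is $\hat w=U_m(\Pi\beta+G^\dagger(e+\xi))$.

Since $\gamma_{\rm eff}\ne1$, we have $\|G^\dagger\|^2\le C/n_l$ outside an event of exponentially small probability [18]. Terms linear in $e$ are then Gaussian with variance $O(1/n_l)$. Quadratic terms concentrate exponentially by the Hanson–Wright inequality. Up to an a.s. vanishing error, we may therefore average over $e+\xi\sim\mathcal N(0,\hat L(0)I)$.

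**Step 3: The case $\gamma_{\rm eff}<1$.** Here $\Pi=I$. In any orthonormal basis, each diagonal entry of $\Gamma^{1/2}(G^\top G)^{-1}\Gamma^{1/2}$ has law $1/\chi^2_{n_l-m+1}$. A union bound gives, for $B\in\{I,\Gamma\}$,
$$\operatorname{Tr}[B(G^\top G)^{-1}]=\frac{\operatorname{Tr}(B\Gamma^{-1})}{n_l-m}+o(1).\tag{18}$$
Hence
$$E^{\rm est}=\|w^\star-U_m\beta\|^2+\hat L(0)\frac{\operatorname{Tr}\Gamma^{-1}}{n_l-m}+o(1).$$
Substitute $U_m\beta=R_0\Sigma_lw^\star$, $\|\beta\|^2=\hat L'(0)$ and $\operatorname{Tr}\Gamma^{-1}=-n_l\hat d'(0)$.

**Step 4: The case $\gamma_{\rm eff}>1$.** Now
$$E^{\rm est}=\|w^\star\|^2-2w^{\star\top}U_m\Pi\beta+\beta^\top\Pi\beta+\hat L(0)\operatorname{Tr}(GG^\top)^{-1}+o(1).$$
By Lemma 4(i), up to $o(1)$, the second term is $-2w^{\star\top}R_{\hat\kappa}\Sigma_lw^\star$ and the fourth is $\hat L(0)/\hat\kappa$. The third is
$$h^\top\Gamma^{-1}(\Gamma+\hat\kappa)^{-1}h=\big(\hat L(\hat\kappa)-\hat L(0)\big)/\hat\kappa .$$
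Adding the terms proves the formula. ∎

### A.5 Proof for the generalisation error

*Proof of Theorem 3.* The vector $w^\star-U_m\beta$ is $\Sigma_l$-orthogonal to the retained subspace. Therefore
$$E^{\rm gen}=\hat L(0)\big(1+\operatorname{Tr}[G^{\dagger\top}\Gamma G^\dagger]\big)+\beta^\top(I-\Pi)\Gamma(I-\Pi)\beta+o(1).$$
For $\gamma_{\rm eff}<1$, apply (18). For $\gamma_{\rm eff}>1$, Lemma 4(ii) gives
$$E^{\rm gen}=\frac{\hat L(0)+\hat\kappa^2h^\top\Gamma^{-1}(\Gamma+\hat\kappa)^{-2}h}{1-n_l^{-1}\operatorname{Tr}[\Gamma^2(\Gamma+\hat\kappa)^{-2}]}+o(1).$$
Since $\hat d(\hat\kappa)=1$, the denominator equals $-\hat\kappa\hat d'(\hat\kappa)$. The numerator equals $\hat L(\hat\kappa)-\hat\kappa\hat L'(\hat\kappa)$, by (17) and the identity
$$\frac{\kappa^2}{\lambda(\lambda+\kappa)^2}=\frac1\lambda-\frac1{\lambda+\kappa}-\frac\kappa{(\lambda+\kappa)^2}.\qquad∎$$

### A.6 Proof for the training error

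*Proof of Theorem 4.* The residual is $(I-GG^\dagger)(e+\xi)$. This projector has rank $\max(0,n_l-m)$ and is independent of $(e,\xi)$. Chi-squared concentration and $\hat L(0)-L(0)\to0$ give the claim. ∎

### A.7 Auxiliary lemmas

**Lemma 1 (Spectral structure of the tree).** *The spectral measure of $(\mathbf S,e_k)$ is $\mu_k$, and that of $(\mathbf S_{\mathcal B},\zeta)$ is $\nu$. The cyclic subspace of $e_k$ is $\mathbb Re_k\oplus\mathcal C$. On the respective $L^2$ spaces,*
$$f(\mathbf S)e_k=\mu_k(f)e_k\oplus(V_kf)(\mathbf S_{\mathcal B})\zeta,\qquad f(\mathbf S_{\mathcal B})\zeta=(Wf)(\mathbf S')\zeta .\tag{19}$$
*The measure $\nu$ has density at most $\sqrt{p/n}$. On $(0,\infty)$, $d\mu_k=\tau_k|g_k(\lambda+i0)|^2d\nu$, and $\mu_k$ is equivalent to $\nu$ there.*

*Proof.* Write $\mathbf S_{\mathcal B}=YY^*$, where $Y$ has a column $Ye_0=\zeta$. Put $\tilde s=\langle e_0,(Y^*Y-z)^{-1}e_0\rangle\in\mathbb C^+$. Then $\langle\zeta,(\mathbf S_{\mathcal B}-z)^{-1}\zeta\rangle=1+z\tilde s$.

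Block inversion in (7) gives
$$(\mathbf S-z)^{-1}e_k=\tilde g_k\big(e_k\oplus-\sqrt{\tau_k}(\mathbf S_{\mathcal B}-z)^{-1}\zeta\big),\qquad\tilde g_k=\frac{-1}{z(1+\tau_k\tilde s)} .$$
The resolvent identity gives
$$(\mathbf S_{\mathcal B}-z)^{-1}\zeta=-z\tilde s\,(\mathbf S'-z)^{-1}\zeta .$$
Pairing this with $\zeta$ yields $1+z\tilde s=-z\tilde s\,n^{-1}\sum_j\tau_j\tilde g_j$, which is (1). So $\tilde s=s$.

The two displays are (19) for $f(\lambda)=(\lambda-z)^{-1}$. Expanding at $z=\infty$ proves (19) for polynomials. Taking norms shows that $V_k$ and $W$ are bounded, so (19) extends by density. Since $V_k$ maps polynomials onto polynomials, the cyclic subspace is as stated.

The imaginary part of (1) gives $n^{-1}\sum_j|\tau_js/(1+\tau_js)|^2\le1$. By Cauchy–Schwarz,
$$|1+zs|=\Big|\frac1n\sum_j\frac{\tau_js}{1+\tau_js}\Big|\le\sqrt{p/n},$$
which bounds the density of $\nu$. The Marchenko–Pastur law $p^{-1}\sum_j\mu_j$ is absolutely continuous on $(0,\infty)$ [17], and hence so is each $\mu_k$. Taking $\operatorname{Im}g_k$ gives its density. Equivalence follows because $1/g_k$ is locally bounded. ∎

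**Lemma 2 (Mixed moments).** *For a word $q$ in $(S,A)$, write $\varphi(q)=\varphi(q(\mathbf S,\mathbf A))$ and $\omega(q)=\langle\zeta,q(\mathbf S_{\mathcal B},\mathbf A)\zeta\rangle$.*

*(i) In every $L^r$, $u^\top(q-\varphi(q))v=O(n^{-1/2})$, uniformly over deterministic unit vectors $u,v$. In particular, $q\simeq\varphi(q)$.*

*(ii) For each $p$, $\operatorname{Tr}\varphi(qq')=\operatorname{Tr}\varphi(q'q)$ and $\omega(q)=n^{-1}\operatorname{Tr}\varphi(Sq)$. Consequently $\omega(qS)=\omega(Sq)$.*

*Proof.* Put $\chi(q)=n^{-1}\operatorname{Tr}[\Sigma\varphi(q)]=\langle\zeta,q(\mathbf S',\mathbf A)\zeta\rangle$. Below, $\sum'$ runs over all factorisations $q=q_1Sq_2$.

By (7) and induction, the component of $\mathbf qJv$ in the $k$th copy of $\mathcal B$ is
$$\sum{}'\sqrt{\tau_k}\,(\varphi(q_2)v)_k\;q_1(\mathbf S_{\mathcal B},\mathbf A)\zeta .$$
Hence
$$\varphi(Aq)=A\varphi(q),\qquad\varphi(Sq)=\Sigma\varphi(q)+\sum{}'\omega(q_1)\Sigma\varphi(q_2).\tag{20}$$
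Telescoping $\mathbf S_{\mathcal B}=\mathbf S'+\zeta\zeta^*$ gives
$$\omega(q)=\chi(q)+\sum{}'\omega(q_1)\chi(q_2).\tag{21}$$

Now write $S=\sum_ix_ix_i^\top$, where $x_i$ is the $i$th row of $X_u/\sqrt n$. Let $q^{(i)}$ be $q$ evaluated with $x_i$ removed. Telescoping gives
$$q=q^{(i)}+\sum{}'q_1x_ix_i^\top q_2^{(i)} .\tag{22}$$
All the following bounds hold in every $L^r$. By [18], $\|S\|=O(1)$. For $B$ independent of $x_i$ with $\|B\|=O(1)$, the sub-Gaussian and Hanson–Wright inequalities give
$$u^\top Bx_i=O(n^{-1/2}),\qquad x_i^\top Bx_i=n^{-1}\operatorname{Tr}(\Sigma B)+O(n^{-1/2}).$$
Induction in (22) gives $u^\top qx_i=O(n^{-1/2})$, and so $u^\top(q-q^{(i)})v=O(n^{-1})$. Burkholder's inequality then yields $u^\top(q-\mathbb Eq)v=O(n^{-1/2})$.

We prove (i) by induction on length, together with
$$x_i^\top qx_i=\omega(q)+O(n^{-1/2}).\tag{23}$$
Suppose (i) holds up to the length of $q$, and (23) holds for shorter words. Then $x_i^\top q^{(i)}x_i=\chi(q)+O(n^{-1/2})$, and likewise for shorter words. So (22) and (21) give (23) for $q$. Next,
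$$\mathbb E\,u^\top Sqv=\sum_i\mathbb E\Big[u^\top x_i\,x_i^\top q^{(i)}v+\sum{}'(u^\top x_i)(x_i^\top q_1x_i)(x_i^\top q_2^{(i)}v)\Big].$$
Replacing $x_i^\top q_1x_i$ by $\omega(q_1)$ costs $O(n^{-1/2})$ in total. Averaging over $x_i$ and using (20) leaves $u^\top\varphi(Sq)v+O(n^{-1/2})$. The case $Aq$ is immediate, which completes the induction. Minkowski's inequality and Borel–Cantelli give $q\simeq\varphi(q)$.

For (ii), fix $p$ and replace $(\Sigma,A,n)$ by $(\Sigma\otimes I_r,A\otimes I_r,rn)$. By (20) and (21), $\varphi$ becomes $\varphi\otimes I_r$. Part (i) then shows that $\operatorname{Tr}\varphi(q)=\lim_rr^{-1}\mathbb E\operatorname{Tr}q$, which is cyclic in $q$. The formula for $\omega$ follows by comparing the trace of (20) with (21). ∎

**Lemma 3 (No mass at the cut).** *Let $\Pi_\ell$ project onto sites of depth at most $\ell$. Under Assumption 4, for each fixed $\ell$,*
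$$\lim_{\varepsilon\to0}\limsup_p\|\mathbf 1_{I_\varepsilon}(\mathbf S)\Pi_\ell\|=0 .$$

*Proof.* Let $\epsilon_\ell(\eta)=\limsup_p\sup_\theta\|\Pi_\ell\theta\|$. Here $\theta$ ranges over finite direct sums of copies of $\mathcal H$, subject to $\|\theta\|\le1$ and $\|(\mathbf S-t)\theta\|\le\eta$. It suffices to show that $\epsilon_\ell(\eta)\to0$ as $\eta\to0$.

By (7), $\|\Pi_0\mathbf 1_{I_\varepsilon}(\mathbf S)\|^2=\max_j\mu_j(I_\varepsilon)$. So $\|\Pi_0\theta\|\le\max_j\mu_j(I_\varepsilon)^{1/2}+\eta/\varepsilon$. Taking $\varepsilon=\sqrt\eta$ settles $\ell=0$.

Write $\mathbf S=Y_0Y_0^*+(0\oplus\mathbf S^{\oplus p^2})$, where the columns of $Y_0$ are the vectors $y_k$ of depth zero. Then
$$J^*(\mathbf S-t)\theta=\Sigma^{1/2}Y_0^*\theta-tJ^*\theta,$$
so $\|Y_0^*\theta\|\le C(\eta+\|\Pi_0\theta\|)$. It follows that
$$\|(\mathbf S^{\oplus p^2}-t)(I-\Pi_0)\theta\|\le C(\eta+\|\Pi_0\theta\|).$$
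The same bounds hold on direct sums. Hence $\epsilon_{\ell+1}(\eta)\le\epsilon_0(\eta)+\epsilon_\ell\big(C(\eta+\epsilon_0(\eta))\big)$, and induction concludes. ∎

**Lemma 4 (Known ridgeless equivalents).** *Let $G\in\mathbb R^{k\times r}$ have i.i.d. rows $Bz$, where $B$ is square and $z$ has entries as in Assumption 3. Let $\Gamma=BB^\top$ have spectrum bounded above and below, and let $r/k$ converge in $(1,\infty)$. Put $\Pi=G^\dagger G$, and let $\kappa$ solve $\operatorname{Tr}[\Gamma(\Gamma+\kappa)^{-1}]=k$.*

*(i) $\Pi\simeq\Gamma(\Gamma+\kappa)^{-1}$ and $\operatorname{Tr}(GG^\top)^{-1}=1/\kappa+o(1)$.*

*(ii) For Gaussian rows, bounded $\beta$, and $d_2=k^{-1}\operatorname{Tr}[\Gamma^2(\Gamma+\kappa)^{-2}]$,*
$$\beta^\top(I-\Pi)\Gamma(I-\Pi)\beta=\frac{\kappa^2\beta^\top\Gamma(\Gamma+\kappa)^{-2}\beta}{1-d_2}+o(1),\qquad\operatorname{Tr}[G^{\dagger\top}\Gamma G^\dagger]=\frac{d_2}{1-d_2}+o(1).$$

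*Deviations of fixed size have summable probabilities, uniformly in the parameters, so the statements may be applied conditionally.*

*Proof.* Part (ii) is Theorem 2 of [3]. For (i), let $s$ solve (1) for $(\Gamma,k)$ and fix $\eta>0$. Lemmas 1 and 2(i), with polynomial approximation, give
$$\eta(G^\top G/k+\eta)^{-1}\simeq(I+s(-\eta)\Gamma)^{-1}.$$
Taking traces and using (1) gives $k^{-1}\operatorname{Tr}(GG^\top/k+\eta)^{-1}=s(-\eta)+o(1)$. Equation (1) also yields $1/s(-\eta)=\kappa+O(\eta)$. By [19], $GG^\top/k\succeq cI$ outside an event of exponentially small probability. Now let $\eta\to0$. ∎

**Lemma 5 (Sufficient conditions for Assumption 4).**

*(i) If the spectral distribution of $\Sigma_u$ converges, Assumption 4 holds for Lebesgue-almost every $\alpha\in(0,\min(1,1/\gamma_u))$.*

*(ii) In the Gaussian rank-one model of [1], it holds whenever $\gamma_u\le1$ or $m\le n_u$.*

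*Proof.* (i) The limiting sample spectrum has a continuous density $f$ on $(0,\infty)$ [17]. Let $t$ be its upper $\alpha$-quantile. The values of $\alpha$ with $f(t)=0$ have total measure $\int_{\{f=0\}}f=0$.

If $f(t)>0$, then $\lambda_m,\lambda_{m+1}\to t$ a.s. Also,
$$\mu_j(I_\varepsilon)\le2\varepsilon|g_j(t+i\varepsilon)|\le\frac{2\varepsilon M}{t\operatorname{Im}s(t+i\varepsilon)} .$$
As $p\to\infty$ and then $\varepsilon\to0$, the denominator tends to $\pi t\gamma_uf(t)>0$.

(ii) Let $t$ be the Marchenko–Pastur quantile, taken at the corresponding bulk edge when $\alpha=0$ or $\alpha=\min(1,1/\gamma_u)$. The eigenvalue condition follows from interlacing, the Marchenko–Pastur theorem and the Bai–Yin theorem [16]. There are only two distinct measures $\mu_j$. Their limits can have atoms only at the outlier, or at zero when $\gamma_u>1$ [1, Lemma 3]. Neither point equals $t$. ∎

## B Phase transition

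*Proof of Corollary 1.* Let $\bar Q=(\Sigma_l^{-1}+\Psi_0^{-1})^{-1}$, and parametrise by $\alpha=\bar m/p$. Then $L(0)=\sigma^2+w^{\star\top}\bar Qw^\star$, and (16) gives $\operatorname{Tr}(\Sigma_l^{-1}\bar Q)=p(1-\alpha)$.

It suffices to show that
$$\bar Q=c_\alpha(\Theta+o(1))\tag{24}$$
in operator norm, for some scalar $c_\alpha$. Indeed, the trace identity then fixes $c_\alpha$ and gives $L(0)=\sigma^2+(1-\alpha)(\Delta+o(1))$. Expanding $L(0)/(1-\alpha\gamma_l)$ finishes the proof.

**The case $\gamma_u>1$.** By (14), $\|\bar Q\|=O(1-\alpha)$. Hence $\bar Q=(I+O(1-\alpha))(c_1\Sigma+c_2)^{-1}$. The first equation in (6) then gives $c_2/c_1=x+O(1-\alpha)$, which proves (24).

**The case $\gamma_u<1$: the edge.** Put $u=-1/s$. Equation (1) reads
$$z=Z(u):=u+\frac un\sum_j\frac{\tau_j}{u-\tau_j}.$$
By [17], the lower edge of the support is $\lambda_-=Z(x)$, and $u$ extends continuously to the real axis near it, with $u(\lambda_-)=x$. Both $x$ and $\lambda_-$ are bounded away from zero because $\gamma_u<1$.

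By edge regularity, $Z$ is analytic and bounded on a disc of fixed radius around $x$. Moreover, $Z'(x)=0$ and $Z''(x)\le-c$. So, uniformly in $p$,
$$u(\lambda)=x+i\sqrt{2(\lambda-\lambda_-)/|Z''(x)|}+O(\lambda-\lambda_-).$$
The density of $\mu_j$ therefore satisfies, uniformly in $j$ and $p$ as $\lambda\downarrow\lambda_-$,
$$\mu_j'(\lambda)=\frac{\tau_j\operatorname{Im}u}{\pi\lambda|\tau_j-u|^2}=(1+o(1))\,\Theta_{jj}\frac{\operatorname{Im}u}{\pi\lambda}\asymp\sqrt{\lambda-\lambda_-}.\tag{25}$$
In particular, $t-\lambda_-\to0$ uniformly as $\alpha\uparrow1$. For fixed $\alpha<1$ near one, these densities are bounded above and below near $t$. Together with Lemma 2(i), this verifies Assumption 4.

**The case $\gamma_u<1$: the penalty.** Apply (8) to the operator $1\oplus a$ on $L^2(\mu_j)\cong\mathbb R\oplus L^2(\nu)$, and evaluate at the constant function. This gives $1-(1+\psi_j)^{-1}=(1+\tilde\psi_j)^{-1}$, where
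$$\tilde\psi_j=\min\Big\{\int\frac{(V_jh)^2}a\,d\nu:\ h=0\text{ on }(t,\infty),\ \mu_j(h)=1\Big\}.$$
Thus $\psi_j=1/\tilde\psi_j$.

Let $\mathsf C$ be the boundary value of the Cauchy transform from above, which is bounded on $L^2(d\lambda)$. For polynomials, and hence by density for all $h\in L^2(\mu_j)$,
$$V_jh=\sqrt{\tau_j}\,\big(\mathsf C(h\mu_j')-g_jh\big).$$
Let $h$ be supported on $[\lambda_-,t]$. The density bound for $\nu$ and (25) give
$$\|\mathsf C(h\mu_j')\|_{L^2(\nu)}\le C\Big(\sup_{[\lambda_-,t]}\mu_j'\Big)^{1/2}\|h\|_{L^2(\mu_j)}=o(1)\|h\|_{L^2(\mu_j)} .$$
Now $a$ is a function with values in $[1/M,M]$, and $\tau_j|g_j|^2d\nu=d\mu_j$. So the objective in $\tilde\psi_j$ equals $(1+o(1))\int h^2a^{-1}d\mu_j$, uniformly in $h$. Minimising by Cauchy–Schwarz and using (25),
$$\psi_j=(1+o(1))\int_{\lambda_-}^ta\,d\mu_j=(1+o(1))\,c_\alpha\Theta_{jj},\qquad c_\alpha=\int_{\lambda_-}^t\frac{a\operatorname{Im}u}{\pi\lambda}\,d\lambda .$$
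Since $c_\alpha\to0$, this proves (24). ∎

## C Solvable cases

**Spiked downstream covariance.** Identity (19) gives $\|V_jh\|_\nu^2=\|h\|_{\mu_j}^2-\mu_j(h)^2$. For constant $a$, (2) therefore yields $\psi_j=a(1-\pi_j)/\pi_j$. If $A=cI$, then $a=c$.

For a bounded perturbation $BDB^\top$ of bounded rank, Woodbury's formula gives
$$R[A+BDB^\top]=R-RBD(I+B^\top RBD)^{-1}B^\top R,\qquad R=R[A].$$
The middle inverse equals $I-B^\top R[A+BDB^\top]BD$, so it is bounded. The same identities hold for $(A+\Psi)^{-1}$. Hence (5) persists with the unperturbed penalty.

**Isotropic pretraining.** Write $\mu=\mu_j$ and $N=(A+\psi)^{-1}$, and try the constant $a=\psi\alpha/(1-\alpha)$. Then $\psi_j=\psi$ and $\operatorname{Tr}N=p\alpha/a$.

In (4), put $g=Wf$ and $c_j=\mu(h_j)$, so that $\sum_jc_j=0$. For given $c_j$, the best choice is $h_j=c_j\mathbf 1_{(t,\infty)}/\alpha$. The objective becomes $p/n$ times
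$$a\|g\|_\mu^2+\frac1p\sum_j\frac{(\mu(g)+c_j)^2}{N_{jj}}-\frac a\alpha\,\mu(g)^2 .$$
By Cauchy–Schwarz, the middle term has minimum $p\,\mu(g)^2/\operatorname{Tr}N$, which cancels the last term. By (19), $(p/n)\|g\|_\mu^2=\|f\|_\nu^2$. So $\mathcal T(a)=a$, and uniqueness gives $\Psi=\psi I$.

**Weak anisotropy.** For $A=I+\varepsilon B$, (9) gives
$$a[f]=\|f\|_\nu^2+\varepsilon\,\omega\big(f(S)Bf(S)\big)+O(\varepsilon^2)\|f\|_\nu^2 .$$
By Lemma 2(ii), the coefficient of $\varepsilon$ is $n^{-1}\sum_jB_{jj}\int\lambda f^2d\mu_j$. Taking $B=I$ shows that $d\nu=n^{-1}\lambda\sum_jd\mu_j$. The stated expansion follows.
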